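# Infinitary Polymorphisms, Primitive Positive Definability and Cardinal Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky, Hils and Martin proved a preservation theorem for saturated structures of countable signature whose cardinality $\kappa$ satisfies $\kappa^\omega=\kappa$: a first-order definable relation is primitive positive definable exactly when the $\omega$-ary polymorphisms preserve it. We show that the hypothesis on $\kappa$ cannot be dropped at any cardinal. There is a strongly minimal structure with a polynomial-time constraint satisfaction problem such that the conclusion fails in every model of its theory of cardinality $\kappa<\kappa^\omega$, even if polymorphisms of all arities are allowed.

For an individual theory, the truth of the conclusion at these cardinals can be independent of ZFC. For each finite $n$ we construct a theory whose saturated model of cardinality $\kappa$ satisfies it iff $\kappa^\omega\le\kappa^{+n}$. For each $\Sigma^2_1$ sentence $\sigma$ we construct one for which the condition is that $\kappa^\omega=\kappa$ or $\sigma$ is true. For countable structures with a decidable elementary diagram, $\Sigma^2_1$ is also an upper bound. All our examples have decidable, uncountably categorical, model-complete core theories in finite relational signatures.

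## 1. Introduction

The constraint satisfaction problem $\mathrm{CSP}(\mathfrak A)$ asks whether a given primitive positive (pp) sentence holds in the structure $\mathfrak A$. Its complexity depends only on the relations that are pp-definable in $\mathfrak A$. When $\mathfrak A$ is finite or $\omega$-categorical, these are the relations invariant under the polymorphisms of $\mathfrak A$ [2, 3, 6]. Bodirsky, Hils and Martin [1] carried this fact beyond $\omega$-categoricity, in the form
$$\mathrm{Inv}(\mathrm{Pol}^\omega(\mathfrak A))\cap\langle\mathfrak A\rangle_{\mathrm{fo}}=\langle\mathfrak A\rangle_{\mathrm{pp}}.$$
Thus a first-order (fo) definable relation is pp-definable iff the polymorphisms of countable arity preserve it. We call this the *preservation property*. They proved it for saturated structures of countable signature and cardinality $\kappa=\kappa^\omega$, and in particular for the models of these cardinalities of an uncountably categorical theory.

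They also showed that some saturation is needed, by an example that is not $\omega$-saturated. This leaves the role of the equation $\kappa^\omega=\kappa$ undetermined. It could be an artefact of the proof, and the introduction of [1] in fact announces the theorem for all saturated structures of cardinality at least $2^\omega$.

**The cardinal hypothesis.** We show that the equation is exactly what is needed. Every complete countable theory with infinite models has a model of cardinality $\kappa$ with the preservation property if and only if $\kappa^\omega=\kappa$ (Corollary 3.3). A single strongly minimal structure, with CSP in P, witnesses failure at all other infinite cardinals. The announced stronger statement is therefore false, for instance at $\beth_\omega$. The theorems in the body of [1] that we use are not affected.

**Colouring systems.** One might hope that an uncountably categorical theory has the property either in all its saturated models or only in those of cardinality $\kappa=\kappa^\omega$. Our main construction shows that the situation is far more complicated. We introduce a language for problems about colouring tuples of $\omega$-sequences over a set of size $\kappa$ with $\kappa$ colours. Given such a problem, solvable at some cardinal, we construct a decidable, uncountably categorical, model-complete core theory in a finite signature. Its saturated model of cardinality $\kappa$ has the preservation property iff the problem is solvable at $\kappa$ (Theorem 4.6).

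The main difficulty is that the preservation property concerns all definable relations. From one solution of the colouring problem, we must produce polymorphisms violating every definable relation that is not pp-definable.

**Applications.** We realize the condition $\kappa^\omega\le\kappa^{+n}$ for each finite $n$ (Theorem 5.1). For $n=1$ this gives one explicit theory such that

- its countable saturated model has the preservation property iff the Continuum Hypothesis (CH) holds, and
- all its models of cardinality at least $2^\omega$ have the property iff the Singular Cardinal Hypothesis (SCH) holds.

We then show that every $\Sigma^2_1$ sentence is equivalent in ZFC to the preservation property of the countable saturated model of one of our theories (Theorem 5.4). The class $\Sigma^2_1$ cannot be enlarged here.

**Related work.** The closest work is [1]. Our first example builds on a device from [1, Proposition 3.9]: a relation is approximated by infinitely many pp-definable subrelations, and each of its tuples is missed by at most one of them. We combine this with counting the branches of a tree, an idea familiar from the Rabin–Keisler theorem on complete structures [4, Section 6.4].

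Galois connections for infinitary operations are older, see e.g. Poizat [9], but they allow infinitary constructions on the relational side. Colouring statements equivalent to bounds on the continuum are classical [5, 8], and Schmerl [11] treats all algebraic hypergraphs. We use Kuratowski's theorem [8] as an input. Rorabaugh, Tardif and Wehlau [10] connect finite-domain CSPs with fragments of the axiom of choice. We know of no earlier result showing that the preservation property depends on cardinal arithmetic.

## 2. Preliminaries

### 2.1 Polymorphisms and theories

We work in ZFC, and $\kappa$ is always an infinite cardinal. Its $n$-th successor is $\kappa^{+n}$. Definable means definable without parameters. As in [1], pp-formulas may contain equality and $\bot$, and *ep* abbreviates existential positive.

A *polymorphism* of $\mathfrak A$ is a homomorphism $f:\mathfrak A^I\to\mathfrak A$, for a nonempty set $I$. It is an *$\omega$-polymorphism* if $I$ is countable. Elements of $A^I$ are called *rows*. A tuple of rows $(a_1,\dots,a_q)$ *lies in* a relation $R$ if each *column* $(a_1(i),\dots,a_q(i))$ belongs to $R$. The map $f$ *violates* $R$ if it sends such a tuple outside $R$, and *preserves* $R$ otherwise. Polymorphisms of any arity preserve pp-definable relations. Note that whether a formula is equivalent to a pp-formula depends only on the complete theory.

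A theory is a *model-complete core theory* if all homomorphisms between its models are elementary embeddings. This holds whenever every formula is equivalent to an ep-formula.

**Theorem 2.1** ([1, Lemmas 3.2 and 3.3, Theorem 3.5]). *Let $\mathfrak A$ have a countable signature. Then some elementary extension of $\mathfrak A$ has the preservation property. If $\mathfrak A$ is saturated of cardinality $\kappa=\kappa^\omega$, then $\mathfrak A$ itself has it.*

We say that the property *fails at all arities* if some definable relation that is not pp-definable is preserved by every polymorphism, whatever the set $I$.

### 2.2 The integers with successor

Let $\mathfrak Z=(\mathbb Z;0,\mathrm{succ})$. Its theory is decidable, and every formula is equivalent to a Boolean combination of equations $x=y+c$ and $x=c$ with $c\in\mathbb Z$. A model $B$ consists of $\mathbb Z$ and some further copies of $\mathbb Z$. The model $B_\kappa$ with $\kappa$ further copies is the saturated model of cardinality $\kappa$.

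Let $P_4$ be the relation $(x=y\vee u=v)$. Every definable relation of $B$ is pp-definable from $\{0\}$, $\mathrm{succ}$, $\ne$ and $P_4$. Indeed it is ep-definable from the first three, and $P_4$ removes disjunctions [1, Lemma 5.2]: for nonempty $R$ and $R'$, we have $\bar x\in R\cup R'$ iff there are $\bar y\in R$ and $\bar z\in R'$ with $\bigwedge_{i,j}(x_i=y_i\vee x_j=z_j)$.

Call $k\in\mathbb N$ *exceptional* for $Y\subseteq B^3$ if $Y$ contains a triple $(z,u,w)$ with $z=u+k$, and every such triple has $w=2k$.

**Lemma 2.2.** *If $Y$ is definable, then only finitely many $k$ are exceptional for $Y$.*

*Proof.* Take a quantifier-free definition of $Y$ whose constants satisfy $|c|\le m$. Let $k>2m+2$ and $(z,u,2k)\in Y$, with $z=u+k$. If neither $z$ nor $u$ is an integer within distance $m+1$ of $2k$, then $(z,u,2k+1)$ satisfies the same equations of the definition. Otherwise $z$ and $u$ are integers greater than $m$, and $(z+1,u+1,2k+1)$ satisfies the same equations. In both cases $k$ is not exceptional. ∎

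## 3. The cardinal hypothesis

### 3.1 Models of cardinality $\kappa^\omega$

We first note that no saturated model is needed when $\kappa^\omega=\kappa$.

**Proposition 3.1.** *Let $\kappa^\omega=\kappa$. Every infinite structure $\mathfrak A$ of countable signature and cardinality at most $\kappa$ has an elementary extension of cardinality $\kappa$ with the preservation property.*

*Proof.* We may assume $|A|=\kappa$. Let $\mathfrak M\succeq\mathfrak A$ have the property. For each of the countably many definable relations of $\mathfrak M$ that are not pp-definable, fix a violating $\omega$-polymorphism and a witnessing tuple of rows. Add the entries of these rows to $A$, and close under the chosen polymorphisms and a set of Skolem functions. This takes $\omega_1$ steps, none of which increases the cardinality. The result is an elementary substructure of $\mathfrak M$ in which all the chosen violations persist. ∎

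### 3.2 Tightness of Theorem 2.1

Let $G=\langle\alpha,\beta\mid\alpha^2=\beta^2=1\rangle$ be the infinite dihedral group. In a set on which $G$ acts freely, write $u\sim v$ for $v\in\{u,\alpha u\}$, and put
$$H(x,y,u,v,w)\ :\Longleftrightarrow\ x\ne y\ \vee\ \neg(u\sim v\sim w).$$
Let $\mathfrak D$ be $G$, acting on itself, with the graphs of $\alpha$ and $\beta$ and the relation $H$.

The theory of nonempty free $G$-sets is complete, decidable and strongly minimal, and it eliminates quantifiers down to equations $gx=hy$. The models of $\mathrm{Th}(\mathfrak D)$ are these $G$-sets, and those with infinitely many orbits are saturated. Since $H(x,y,x,x,x)$ defines $x\neq y$, this is a model-complete core theory.

**Theorem 3.2.** *$\mathrm{CSP}(\mathfrak D)$ is in P. A model of $\mathrm{Th}(\mathfrak D)$ of cardinality $\kappa$ has the preservation property if $\kappa^\omega=\kappa$. Otherwise the property fails at all arities.*

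*Proof.* **Tractability.** Given a pp-formula, join two variables if they occur together in an equality or an $\alpha$- or $\beta$-atom. Choose a representative in each connected component. A graph search either finds these atoms inconsistent or solves them, writing each variable as $gt$ with $g\in G$ and $t$ a representative. Only $H$-atoms remain.

Work in a model with infinitely many orbits, and put the representatives in different orbits. Then every equation is false unless it holds identically. As $H$ is the negation of a positive combination of equations, this assignment satisfies the formula if any does. This gives a polynomial-time algorithm.

If $\kappa^\omega=\kappa$, the model is uncountable and hence saturated, so Theorem 2.1 applies. For the last assertion we use the relation $N(u,v,w):\Leftrightarrow\neg(u=v=w)$.

**$N$ is not pp-definable.** Suppose that the pp-formula $\varphi(u,v,w)$ defines it. Since $N$ contains triples from three different orbits, the variables $u,v,w$ are in different components, and we take them as representatives. Give all three the same value $a$. Put the other representatives in new, pairwise different orbits. As $\varphi(a,a,a)$ is false, some atom $H(x,y,p,q,s)$ fails, so $x=y$ and $p\sim q\sim s$.

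By the choice of values, the equation $x=y$ either holds identically or has the form $gt=gt'$ with $t,t'\in\{u,v,w\}$. Likewise $p\sim q\sim s$ either holds identically, in which case put $h=1$, or is equivalent to $ht_1\sim ht_2\sim ht_3$ for one $h\in G$ and $t_1,t_2,t_3\in\{u,v,w\}$.

Choose one of $u,v,w$ that does not occur in the equation, and change its value to $h^{-1}\alpha ha$. The atom still fails, whatever the values of the quantified representatives. So $\varphi$ is false on a triple of $N$, a contradiction.

**$N$ is preserved if $\kappa<\kappa^\omega$.** Let $g_n=(\alpha\beta)^n$ for $n\in\mathbb N$. The elements $g_n^{-1}\alpha g_n=\alpha(\alpha\beta)^{2n}$ are pairwise different. Hence, for $(u,v,w)\in N$, at most one $n$ satisfies $g_nu\sim g_nv\sim g_nw$.

Let $\mathfrak M$ be a model of cardinality $\kappa$. Suppose that $f:\mathfrak M^I\to\mathfrak M$ is a polymorphism, that the rows $(u,v,w)$ lie in $N$, and that $f(u)=f(v)=f(w)$. Let $n_i$ be the number just described for column $i$, or $0$ if there is none. For $\eta\in M^{\mathbb N}$ define a row $\hat\eta$ by $\hat\eta(i)=\eta(n_i)$.

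If $\eta(n)\ne\nu(n)$, then $(\hat\eta,\hat\nu,g_nu,g_nv,g_nw)$ lies in $H$. Indeed the first disjunct holds in the columns with $n_i=n$, and the second holds in all others. As $f$ commutes with $G$, the last three rows have the same image. So $f(\hat\eta)\ne f(\hat\nu)$. Thus $M^{\mathbb N}$ injects into $M$, and $\kappa^\omega=\kappa$. ∎

**Corollary 3.3.** *The following are equivalent.*

1. *$\kappa^\omega=\kappa$.*
2. *Every saturated structure of countable signature and cardinality $\kappa$ has the preservation property.*
3. *Every complete countable theory with infinite models has a model of cardinality $\kappa$ with the preservation property.*

*Proof.* Combine Theorem 2.1, Proposition 3.1 and Theorem 3.2. ∎

The last section of [1] asks whether finitary polymorphisms suffice for existential-positively closed structures, possibly assumed saturated or with a model-complete core theory. The countable saturated model of $\mathrm{Th}(\mathfrak D)$ meets all these assumptions, and there not even polymorphisms of arbitrary arity suffice.

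## 4. Colouring systems

### 4.1 Definitions

Let $B\models\mathrm{Th}(\mathfrak Z)$. We use *number variables* $k,k_1,\dots$, ranging over $\mathbb N$, and *sequence variables* $x,y,\dots$, ranging over $B^{\mathbb N}$. A *local condition* is an expression
$$\varphi(\bar k,y_1(k),\dots,y_l(k)),$$
where $\varphi$ is a formula of $\mathfrak Z$ and all sequences are evaluated at the same number variable $k$. An *atom* is an expression $P(\bar k,\bar y)$, where $P$ is a new predicate symbol with a fixed number, possibly zero, of places of each sort. Arguments such as $0$ and $k+1$ abbreviate further number variables, constrained by local conditions.

**Definition 4.1.** A *system* $\Pi$ is a finite set of universally quantified Boolean combinations of local conditions and atoms, together with a distinguished predicate $E$ that has $2d$ sequence places ($d\geq 1$) and no number places. A *solution over $B$* consists of

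- an interpretation of the predicates that makes the sentences of $\Pi$ true, and
- a map $c:(B^{\mathbb N})^d\to B$ with $c(\bar x)\ne c(\bar y)$ whenever $E(\bar x,\bar y)$ and $\bar x\ne\bar y$.

The system is *solvable at $\kappa$* if it has a solution over $B_\kappa$.

Local conditions are closed under negation. We may therefore assume that each sentence of $\Pi$ is a *clause*
$$\forall k_1\dots k_s\,\forall\bar y\ \big(\lambda_1\wedge\dots\wedge\lambda_p\to\ell_1\vee\dots\vee\ell_m\big),\qquad s\ge1.$$
Here the *premises* $\lambda_h$ are local conditions, and each $\ell_h$ is a possibly negated atom $P_h(\bar v_h)$.

### 4.2 The structure of a system

Fix $\Pi$. We define a structure $\mathfrak A(B)$ whose domain is the disjoint union of a *source* $S$ and a *target* $T$. The idea is that source elements hold one coordinate of a tuple of sequences, so that rows hold whole sequences. A polymorphism sending these rows to the target assigns them truth values and colours.

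The source consists of the following formal expressions, with all entries in $B$:

- *counters* $K(z,r,u,w)$;
- *facts* $P(z,r,\bar v)$, for each predicate $P$, with one entry in $\bar v$ for each place of $P$;
- *vertices* $V(z,r,\bar x)$, with $\bar x\in B^d$.

We call $z$ the *mode* and $r$ the *index* of the element. Let $S_z$ be the set of source elements of mode $z$, and let $L$ be the set of counters with $u=z$. The *$k$-th shift* of $K(z,r,u,w)$ is $K(z,r,u+k,w-2k)$.

The target consists of four elements $\mathsf{on},\mathsf{off},\mathsf{true},\mathsf{false}$ and a copy of $B$, whose elements are called *colours*. Using integer tags and padding with zeros, we regard $S\cup T$ as a definable subset of some $B^e$. We write $x[j]$ for the $j$-th coordinate of $x$, regarded as a colour.

There are two groups of relations. Each *working relation* is the union of a source part and a target part.

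- **Start** consists of the counters $K(z,r,0,r)$ and the element $\mathsf{on}$.
- **Step** consists of the pairs formed by a counter and its first shift, and the pairs in $\{\mathsf{on},\mathsf{off}\}^2$ other than $(\mathsf{on},\mathsf{off})$.
- **$R_C$**, for each clause $C$, has as source part the tuples
$$\big(K(z,r,k_1,w_1),\dots,K(z,r,k_s,w_s),\ P_1(z,r,\bar v_1),\dots,P_m(z,r,\bar v_m)\big).$$
Here every variable, including each sequence variable, takes a single value in $B$. We require $k_j=z\to\varphi(\bar k,\bar y)$ for each premise $\varphi(\bar k,\bar y(k_j))$ of $C$. The target part consists of the tuples in $\{\mathsf{on},\mathsf{off}\}^s\times\{\mathsf{true},\mathsf{false}\}^m$ that contain $\mathsf{off}$ or whose truth values satisfy $\ell_1\vee\dots\vee\ell_m$.
- **Edge** has as source part the tuples
$$\big(K(z,r,u,w),\ E(z,r,\bar x,\bar y),\ V(z,r,\bar x),\ V(z,r,\bar y)\big)\quad\text{with}\quad u=z\to(w=0\wedge\bar x\ne\bar y).$$
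The target part consists of the tuples $(a,t,c,c')$ with $a\in\{\mathsf{on},\mathsf{off}\}$, $t\in\{\mathsf{true},\mathsf{false}\}$ and colours $c,c'$, such that $c\ne c'$ if $a=\mathsf{on}$ and $t=\mathsf{true}$.

The *auxiliary relations* are the following.

- The equivalence relation $\approx$ whose classes are $T$ and the sets $S_z$.
- The relations $\{0\}$, $\mathrm{succ}$, $\ne$ and $P_4$ on the colours.
- The unary relations $\{\mathsf{on}\}$, $S\setminus S_0$ and $S\setminus S_1$.
- For each $j\le e$, two relations, in which $c$ ranges over colours:
$$C_j(x,c):\Leftrightarrow x\in T\vee c=x[j],$$
$$C'_j(a,x,c):\Leftrightarrow a\approx x\ \wedge\ a\notin L\ \wedge\ (a=\mathsf{on}\to c=x[j]).$$

The index $r$ and the entry $w$ play no part in coding $\Pi$. They will ensure, by Lemma 2.2, that any one definable relation sees only finitely much of the colouring problem.

Let $\Theta_\Pi=\mathrm{Th}(\mathfrak A(\mathfrak Z))$.

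**Lemma 4.2.** *$\Theta_\Pi$ is a decidable, uncountably categorical, model-complete core theory in a finite signature. Up to isomorphism its models are the structures $\mathfrak A(B)$, and $\mathfrak A(B_\kappa)$ is its saturated model of cardinality $\kappa$.*

*Proof.* The structure $\mathfrak A(B)$ is definable in $B$, uniformly in $B$. Conversely, the colours carry a copy of $B$, and $c=x[j]$ is defined by the ep-formula
$$\big((x\in S\setminus S_0\ \vee\ x\in S\setminus S_1)\wedge C_j(x,c)\big)\ \vee\ \exists a\,\big(a=\mathsf{on}\wedge C_j'(a,x,c)\big).$$
So $\Theta_\Pi$ says that the colours form a model $B$ of $\mathrm{Th}(\mathfrak Z)$ and that the coordinate maps give an isomorphism onto $\mathfrak A(B)$. Decidability, categoricity and saturation therefore transfer from $B$. Finally, every formula is equivalent to a formula of $\mathfrak Z$ about the coordinates of its variables, and on the colours the latter has a pp-definition. Hence every formula is equivalent to an ep-formula. ∎

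### 4.3 From polymorphisms to solutions

The *blocks* of $\mathfrak A(B)^I$ are its $\approx$-classes. The rows of a block have their source entries in the same columns, the *source columns* of the block, and have the same mode in each of these. A polymorphism maps each block into $T$ or into one $S_z$.

A block splits into *sheets*, where two rows belong to the same sheet if they also have the same index in every source column. A tuple of rows lying in a working relation is contained in one sheet. Each sheet has exactly one row in Start, its *start row*.

**Lemma 4.3.** *If a polymorphism of $\mathfrak A(B)$, of any arity, violates $S$, then $\Pi$ has a solution over $B$.*

*Proof.* Let $g$ send a row with all entries in $S$, of modes $z_i$, to $T$. Then it sends the whole block of that row to $T$. If $z_i\in\mathbb N$, put $r_i=2z_i$, and put $\hat y_i=y(z_i)$ for each $y\in B^{\mathbb N}$. Otherwise put $r_i=0$ and $\hat y_i=0$. The block contains the rows
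$$a_k=\big(K(z_i,r_i,k,r_i-2k)\big)_i,\qquad \big(P(z_i,r_i,\bar k,\hat{\bar y}_i)\big)_i,\qquad \big(V(z_i,r_i,\hat{\bar x}_i)\big)_i .$$
By Start and Step, $g(a_k)=\mathsf{on}$ for all $k\in\mathbb N$. Declare $P(\bar k,\bar y)$ true iff $g$ sends the second row to $\mathsf{true}$. Let $c(\bar x)$ be the image of the third row if that is a colour, and $0$ otherwise.

Consider an instance of a clause $C$ whose premises are true. In a column with $z_i=k_j$ we have $\hat{\bar y}_i=\bar y(k_j)$. So the rows $a_{k_1},\dots,a_{k_s}$, followed by the rows of the atoms, lie in $R_C$. Their images belong to the target part, and thus the conclusion of $C$ holds.

Now suppose $E(\bar x,\bar y)$ and $\bar x(k)\ne\bar y(k)$. The row $a_k$, followed by the rows of $E(\bar x,\bar y)$, $\bar x$ and $\bar y$, lies in Edge, because $r_i-2k=0$ whenever $z_i=k$. Hence $c(\bar x)\ne c(\bar y)$. ∎

### 4.4 From solutions to polymorphisms

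A block is *full* if every $n\in\mathbb N$ is the mode of one of its source columns. A map $f$ from a block or a sheet to $T$ is *good* if it preserves the working relations and sends a row to $\mathsf{on}$ only if that row has an entry in $L$. Good maps on the sheets of a block combine to a good map on the block.

**Lemma 4.4.** *Let $i^*\in I$ and $f:A(B)^I\to A(B)$. Suppose that, for each block, either $f$ is the projection to column $i^*$ on that block, or the block is full and $f$ is good on it. Then $f$ is a polymorphism.*

*Proof.* The working relations and $\approx$ relate only rows of one block, so they are preserved. A row of colours, or a row lying in $\{\mathsf{on}\}$, $S\setminus S_0$ or $S\setminus S_1$, belongs to a block that is not full. On such rows $f$ is the projection. This deals with all relations but $C_j$ and $C_j'$.

Let $(x,c)$ lie in $C_j$, or let $(a,x,c)$ lie in $C'_j$. Then $f(c)=c(i^*)$ is a colour. If $f$ is the projection on the block of $x$, we are done. Otherwise $f(x)\in T$, which suffices for $C_j$. In the case of $C_j'$, the row $a$ belongs to the block of $x$ and has no entry in $L$. So $f(a)\in T\setminus\{\mathsf{on}\}$, which suffices too. ∎

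**Lemma 4.5.** *If $\Pi$ has a solution over $B$, then every sheet of a full block has a good map.*

*Proof.* For each $n\in\mathbb N$ choose a source column $i_n$ of mode $n$. We define $f(a)$ from the entries $a(i_n)$.

- If all are counters, let $f(a)=\mathsf{on}$ when their $u$-entries all equal one $k\in\mathbb N$, and $f(a)=\mathsf{off}$ otherwise.
- If all are $P$-facts whose number entries form one tuple $\bar k$ over $\mathbb N$, then their sequence entries, as $n$ varies, form sequences $\bar y$. Let $f(a)$ be the truth value of $P(\bar k,\bar y)$.
- If all are vertices, their entries form sequences $\bar x$. Let $f(a)=c(\bar x)$.
- In the remaining cases let $f(a)=\mathsf{false}$.

Start and Step are preserved. If $f(a)=\mathsf{on}$ with $u$-entry $k$, then $a(i_k)\in L$.

Take a tuple lying in $R_C$ whose counter rows are all sent to $\mathsf{on}$, with $u$-entries $\bar k$. For each $n$, choose values $\bar y(n)$ witnessing that column $i_n$ belongs to $R_C$. Column $i_{k_j}$ shows that the premises evaluated at $k_j$ are true of $\bar k,\bar y$. The other rows are sent to the truth values of the atoms of $C$ at $\bar k,\bar y$, and these satisfy its conclusion.

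Finally, take a tuple lying in Edge whose first row is sent to $\mathsf{on}$, with $u$-entry $k$, and whose second row is sent to $\mathsf{true}$. For the sequences $\bar x,\bar y$ read off from it we have $E(\bar x,\bar y)$. Column $i_k$ gives $\bar x(k)\ne\bar y(k)$. So $c(\bar x)\ne c(\bar y)$. ∎

We can now prove the main theorem.

**Theorem 4.6.** *Let $\Pi$ be a system that is solvable at some infinite cardinal. If $\Pi$ is solvable at $\kappa$, then the saturated model of $\Theta_\Pi$ of cardinality $\kappa$ has the preservation property. Otherwise the property fails there at all arities.*

*Proof.* We first show that $S$ is not pp-definable. Take $B$ over which $\Pi$ has a solution, and $I=\mathbb N$. Use a good map on the block that has mode $n$ in column $n$ for all $n$, and a projection elsewhere. By Lemmas 4.4 and 4.5 this gives a polymorphism, and it violates $S$. The second assertion now follows from Lemma 4.3.

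Suppose that $\Pi$ is solvable at $\kappa$, and let $Q$ be a definable relation that is not pp-definable. By Theorem 2.1, applied at $\kappa^\omega$, some $\omega$-polymorphism $g$ of $\mathfrak A(B')$, where $B'=B_{\kappa^\omega}$, violates $Q$ at rows $a_1,\dots,a_q$. Choose
$$B_0\preceq B\preceq B'$$
such that $B_0$ is countable, $B\cong B_\kappa$, and all entries of these rows belong to $\mathfrak A(B_0)$. By adding dummy arguments to $g$, we may assume that *the columns of $(a_1,\dots,a_q)$ are exactly the tuples of $Q$ in $\mathfrak A(B_0)$*, possibly with repetitions. The index set $I$ is still countable.

Restrict $g$ to a homomorphism $\mathfrak A(B)^I\to\mathfrak A(B')$. Its image may have more than $\kappa$ elements. We shall replace it by a polymorphism of $\mathfrak A(B)$ that still violates $Q$.

Let $\gamma:B^I\to B'$ be the restriction of $g$ to rows of colours. It preserves all definable relations of $\mathfrak Z$, since these are pp-definable on the colours. Call a block *tame* if $g(x)[j]=\gamma(x[j])$ for all its rows $x$ and all $j\le e$, where $x[j]$ is taken columnwise. Call it *wild* otherwise.

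**Claim 1.** *Every wild block is full, and $g$ is good on it (with colours in $B'$).*

*Proof of Claim 1.* If $g$ maps a block into $S$, then the relations $C_j$, applied to $(x,x[j])$, show that it is tame. Suppose that a block contains a row $a$ that has no entry in $L$ and satisfies $g(a)=\mathsf{on}$. Then the relations $C'_j$, applied to $(a,x,x[j])$, show that it is tame. So $g$ is good on each wild block.

Take the start row of a sheet of a wild block, and replace its source entries by their $k$-th shifts. By Start and Step, $g$ sends the resulting row to $\mathsf{on}$. The row therefore has an entry in $L$, and that entry has mode $k$. As $k\in\mathbb N$ was arbitrary, the block is full. □

Let $W$ be the set of those $j$ for which $a_j$ belongs to a wild block.

**Claim 2.** *There are $i^*\in I$ and a tuple $(b_1,\dots,b_q)\notin Q$ in $\mathfrak A(B)$ such that*

1. *$b_j=a_j(i^*)$ for $j\notin W$;*
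2. *for $j\in W$, the element $b_j$ is a colour if $g(a_j)$ is a colour, and $b_j=g(a_j)$ otherwise;*
3. *for $j,j'\in W$, we have $b_j=b_{j'}$ iff $g(a_j)=g(a_{j'})$.*

*Proof of Claim 2.* Conditions (2) and (3) are expressed by a formula $\theta$ without parameters. Let $\chi((x_j)_{j\notin W})$ be the formula $\exists(x_j)_{j\in W}\,(\theta\wedge\neg Q)$. It holds of $(g(a_j))_{j\notin W}$. On these rows $g$ acts coordinatewise as $\gamma$, which preserves the relation that $\neg\chi$ defines on coordinates. So $\chi$ holds in some column $i^*$. (If every $j$ belongs to $W$, then $\chi$ is a true sentence and any column will do.) Choose witnesses for $\chi$ in $\mathfrak A(B)$. □

**Claim 3.** *Let $\Sigma$ be a sheet of a wild block, and suppose that $\Sigma$ contains some $a_j$. Then there is a good map $f$ on $\Sigma$, with values in $\mathfrak A(B)$, such that $f(a_j)=b_j$ whenever $a_j\in\Sigma$.*

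*Proof of Claim 3.* The *seeds* are the start row of $\Sigma$ and those $a_j\in\Sigma$ whose source entries are all counters. A row of $\Sigma$ is *anchored* if, for some seed $s$ and some $k\in\mathbb N$, each of its source entries is the $k$-th shift of the corresponding entry of $s$.

For a seed $s$, let $Y_s$ be the set of triples $(z,u,w)$ that occur in its source entries. This set is definable in $B_0$, because the columns run through all of $Q$. Explicitly, if $s=a_j$, it consists of the $(z,u,w)$ such that some tuple of $Q$ has $j$-th entry $K(z,r,u,w)$ for some $r$. If $s$ is the start row, fix $a_j\in\Sigma$. Then $Y_s$ consists of the $(z,0,r)$ such that some tuple of $Q$ has as $j$-th entry a source element of mode $z$ and index $r$.

By Lemma 2.2 there are only finitely many pairs $(s,k)$ with $k$ exceptional for $Y_s$. For each of them choose a column in which the entry of $s$ satisfies $z=u+k$. Let $J$ be the finite set of chosen columns. Fix an injection $\iota$ from $A(B)^J$ into the colours of $\mathfrak A(B)$ other than $b_1,\dots,b_q$.

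Put $f(a_j)=b_j$ for $a_j\in\Sigma$, which is consistent by (3). For the other rows $a\in\Sigma$ put
$$f(a)=\begin{cases}\iota(a|_J)&\text{if }g(a)\text{ is a colour},\\ \mathsf{off}&\text{if }g(a)=\mathsf{on}\text{ and }a\text{ is not anchored},\\ g(a)&\text{otherwise.}\end{cases}$$
Thus $f$ differs from $g$ only by changing colours and by turning some values from $\mathsf{on}$ to $\mathsf{off}$. Hence $f$ preserves each $R_C$, and every row that it sends to $\mathsf{on}$ has an entry in $L$. If all source entries of $a$ are counters, then $f(a)=\mathsf{on}$ iff $g(a)=\mathsf{on}$ and $a$ is anchored. So $f$ preserves Start and Step.

It remains to check Edge. Let $(a,t,v,v')$ lie in it, with $f(a)=\mathsf{on}$ and $f(t)=\mathsf{true}$. The same equations hold for $g$, so $g(v)$ and $g(v')$ are different colours. If one or both of $v,v'$ are among the $a_j$, then $f(v)\ne f(v')$ by the choice of $\iota$ or by (3).

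Assume that neither is. The row $a$ is anchored, say by $s$ and $k$. It has an entry in $L$, and by the definition of Edge each of its entries in $L$ has $w$-entry $0$. This says precisely that $k$ is exceptional for $Y_s$. Hence $a(i)\in L$ for some $i\in J$. The definition of Edge gives $v(i)\ne v'(i)$, and so $f(v)\ne f(v')$. □

To finish the proof, define $f$ on the tame blocks as the projection to $i^*$. On the sheets covered by Claim 3 use the maps constructed there. On all other sheets of wild blocks use Lemma 4.5, which applies by Claim 1. By Lemma 4.4, $f$ is an $\omega$-polymorphism of $\mathfrak A(B)$. It sends $(a_1,\dots,a_q)$ to $(b_1,\dots,b_q)\notin Q$. ∎

## 5. Applications

In this section a *good theory* is a complete, decidable, uncountably categorical, model-complete core theory in a finite relational signature. Its *spectrum* is the class of those $\kappa$ for which its saturated model of cardinality $\kappa$ has the preservation property. The theories below all come from Theorem 4.6, so outside their spectra the property fails at all arities.

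### 5.1 The gap between $\kappa$ and $\kappa^\omega$

An *$i$-line* in $X^{n+1}$ is a set obtained by fixing all coordinates but the $i$-th. We use the following case of Kuratowski's theorem [8]: we have $|X|\le\kappa^{+n}$ iff there is a partition $X^{n+1}=X_0\cup\dots\cup X_n$ in which each $X_i$ meets each $i$-line in at most $\kappa$ points.

**Theorem 5.1.** *For each $n\in\mathbb N$ there is a good theory $\Theta_n$ with spectrum $\{\kappa:\kappa^\omega\le\kappa^{+n}\}$.*

*Proof.* Let $d=n+1$, and let $\bar x^{(i)}$ be the tuple $\bar x=(x_0,\dots,x_n)$ with $x_i$ replaced by $y_i$. The system has the single sentence
$$\forall\bar x\,\bar y\ \big(E(\bar x,\bar x^{(0)})\vee\dots\vee E(\bar x,\bar x^{(n)})\big).$$
Put $X=B_\kappa^{\mathbb N}$, a set of cardinality $\kappa^\omega$. We show that the system is solvable at $\kappa$ iff $X^{n+1}$ has a partition as above. It is then solvable at $2^\omega$, and Theorem 4.6 applies.

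(Forwards.) Given a solution, every point $\bar x$ is, for some $i$, the only point of its colour on its $i$-line. Otherwise we could choose $\bar y$ so that each $\bar x^{(i)}$ differs from $\bar x$ and has the same colour, contradicting the sentence. Put $\bar x$ in $X_i$ for the least such $i$. The points of $X_i$ on an $i$-line have different colours, so there are at most $\kappa$ of them.

(Backwards.) On each $i$-line, number the points of $X_i$ by ordinals below $\kappa$. Colour a point of $X_i$ by the pair consisting of $i$ and its number, coded as an element of $B_\kappa$. Let $E$ hold of two points iff they are equal or have different colours. If $\bar x\in X_i$, then $E(\bar x,\bar x^{(i)})$ holds for every $y_i$. ∎

**Corollary 5.2.** *The countable saturated model of $\Theta_n$ has the preservation property iff $2^\omega\le\aleph_n$. For $\Theta_1$ this is CH. All models of $\Theta_1$ of cardinality at least $2^\omega$ have the preservation property iff SCH holds.*

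*Proof.* Only the last sentence needs comment. Uncountable models of $\Theta_1$ are saturated. SCH implies that $\kappa^\omega\le\kappa^+$ for all $\kappa\ge2^\omega$ [7, Theorem 5.22]. The converse is Silver's theorem that SCH holds as soon as it holds at the singular cardinals of countable cofinality [7, Theorem 8.13]. ∎

Recall that CH is independent of ZFC, and that SCH is independent of ZFC relative to large cardinals [7].

### 5.2 Third-order arithmetic

Systems contain only universal sentences. However, the colouring can simulate an existential number quantifier. A *demand* is a sentence $\forall\bar k\,\bar y\ \exists k\ \psi$, where $\psi$ is a Boolean combination of local conditions and atoms. A *specification* is a finite set of demands and of universal sentences as in Definition 4.1. It is *satisfiable over $B$* if some interpretation of its predicates makes it true. No colouring is involved in this notion.

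**Lemma 5.3.** *From a specification $\Phi$ one can compute a system that is solvable at $\kappa$ iff $\kappa^\omega=\kappa$ or $\Phi$ is satisfiable over $B_\kappa$.*

*Proof.* After padding with variables, let the demands be $\forall k_1\dots k_s\,\bar y\ \exists k\ \psi_i$ for $i\le h$. Replace them by the one demand $\forall t_0\dots t_s\,\bar y\ \exists k\ F(\bar t,\bar y,k)$, where the $t_j$ are sequence variables and $F$ is new. Add the universal closures of
$$t_0(0)=i\ \wedge\ \bigwedge_{j=1}^s t_j(0)=k_j\ \wedge\ F(\bar t,\bar y,k)\ \to\ \psi_i\qquad(i\le h).$$
This does not affect satisfiability, since $F$ can be made true whenever the values $t_j(0)$ match none of these premises. So we may assume that $\Phi$ has just one demand, of the form $\forall\bar y\,\exists k\,F(\bar y,k)$.

Take new predicates $O$ (with no places), $U$ and $E$. The system consists of the sentences $O\to\varphi$, for the universal sentences $\varphi$ of $\Phi$, and the universal closures of
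$$F(\bar y,k)\to O,\qquad U(\bar y,0),\qquad U(\bar y,k)\wedge\neg F(\bar y,k)\to U(\bar y,k+1),$$
$$U(\bar y,k)\wedge x(k)\ne x'(k)\ \to\ E(\bar yx,\bar yx').$$

(Backwards.) If $\kappa^\omega=\kappa$, make $O$ false, $F$ empty, $U$ and $E$ full, and $c$ injective. If $\Phi$ is satisfied, make $O$ true and let $k(\bar y)$ be the least $k$ with $F(\bar y,k)$. Let $U(\bar y,k)$ mean $k\le k(\bar y)$, and take the least $E$ allowed by the last sentence. Let $c(\bar yx)$ code the finite tuple $(x(0),\dots,x(k(\bar y)))$. This is a solution.

(Forwards.) Suppose that we have a solution and that $\kappa<\kappa^\omega$. If some $\bar y$ had no $k$ with $F(\bar y,k)$, then $U(\bar y,k)$ would hold for all $k$. The $\kappa^\omega$ tuples $\bar yx$ would then receive different colours, which is impossible. So the demand holds. Hence $O$ is true, and all of $\Phi$ holds. ∎

A *$\Sigma^2_1$ sentence* has the form $\exists\mathcal X\subseteq\mathcal P(\mathbb N)\ \varphi$, where $\varphi$ is a sentence of second-order arithmetic with a predicate for $\mathcal X$. The class includes CH and every sentence of second-order arithmetic.

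**Theorem 5.4.** *From a $\Sigma^2_1$ sentence $\sigma$ one can compute a decision procedure for a good theory $\Theta_\sigma$ such that, provably in ZFC, $\kappa$ belongs to the spectrum of $\Theta_\sigma$ iff $\kappa^\omega=\kappa$ or $\sigma$ holds. In particular, the countable saturated model of $\Theta_\sigma$ has the preservation property iff $\sigma$ holds.*

*Proof.* By Lemma 5.3 and Theorem 4.6, it suffices to compute a specification that is satisfiable over any given $B$ iff $\sigma$ holds. Let a sequence $y$ represent the set $[y]=\{k:y(k)=0\}$. Every subset of $\mathbb N$ is represented. Call a predicate *extensional* if it depends on its sequence arguments only through the sets that they represent.

In $\varphi$, replace set variables by sequence variables and $k\in y$ by $y(k)=0$, and express equality of sets by extensionality. Introduce predicates for $\mathcal X$ and for the graphs of addition and multiplication. Conjoin the recursive definitions of these graphs and the statement that $\mathcal X$ is extensional. The resulting sentence is satisfiable over $B$ iff $\sigma$ holds, and in that case all its predicates are extensional.

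Write this sentence in prenex form $Q_1v_1\dots Q_nv_n\,\psi$. As in Skolem's normal form, introduce predicates $P_0,\dots,P_n$ and replace it by the universal closures of
$$P_0,\qquad Q_iv_i\,\big(P_{i-1}(v_1,\dots,v_{i-1})\to P_i(v_1,\dots,v_i)\big)\quad(1\le i\le n),\qquad P_n(\bar v)\to\psi.$$
These imply the original sentence. If $\sigma$ holds, they are satisfied by extensional predicates, namely the truth values of the successive subformulas.

Each of these sentences is universal, or a demand, or of the form $\forall\bar v\,\exists y\,\rho(\bar v,y)$ with $y$ a sequence variable. Replace each sentence of the last kind by the demand
$$\forall\bar v\,\forall y\ \exists k\ \Big(\rho(\bar v,y)\ \vee\ \neg\big(y(k)=0\leftrightarrow D(\bar v,k)\big)\Big),$$
with a new predicate $D$. The demand says that $\rho(\bar v,y)$ holds for every $y$ representing $\{k:D(\bar v,k)\}$. As such a $y$ exists, it implies the sentence that it replaces.

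Conversely, suppose that the replaced sentence holds with extensional predicates. Choose a witness $y_{\bar v}$ for each $\bar v$, and let $D(\bar v,k)$ mean $k\in[y_{\bar v}]$. Then the demand holds. We have thus obtained the required specification. ∎

The class $\Sigma^2_1$ is optimal. Let $\mathfrak A$ be a countable structure with a decidable elementary diagram, such as $\mathfrak A(B_\omega)$. Its preservation property asserts the existence of one function $f:\mathbb N\times A^\omega\to A$ with the following property: whenever the $n$-th formula is not equivalent to a pp-formula, $f(n,\cdot)$ is a polymorphism violating it. The function is coded by a subset of $\mathcal P(\mathbb N)$, and the condition on it belongs to second-order arithmetic. So the assertion is $\Sigma^2_1$.

### 5.3 Failure of transfer

The preservation property passes neither from the countable saturated model to the large models, nor in the opposite direction.

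**Corollary 5.5.** *The classes $\{\omega\}\cup\{\kappa:\kappa^\omega=\kappa\}$ and $\{\kappa:\kappa\ge2^\omega\}$ are spectra of good theories.*

*Proof.* For the first class, apply Lemma 5.3 and Theorem 4.6 to the demand $\forall y\,\exists k\,F(y,k)$ together with the universal closure of
$$F(y,k)\wedge F(y',k)\to y(0)=y'(0).$$
This specification is satisfiable over $B$ iff $B$ injects into $\mathbb N$.

For the second class, use the system $\forall k\,x\,y\ \big(x(k)=0\wedge y(k)\ne0\to E(x,y)\big)$. In a solution the sequences in $\{0,1\}^{\mathbb N}$ have different colours, so $\kappa\ge2^\omega$. Conversely, if $\kappa\ge2^\omega$, take the least $E$ and let $c(x)$ code $[x]$. ∎

## 6. Concluding remarks and open problems

The cardinals at which Bodirsky, Hils and Martin proved their theorem for saturated structures are exactly those at which it holds for all of them. At the other cardinals, even for decidable, uncountably categorical, model-complete core theories in finite signatures, we have seen that the preservation property

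- can fail at all arities, in an example with a polynomial-time CSP;
- can depend on the exact gap between $\kappa$ and $\kappa^\omega$;
- can be equivalent to any prescribed $\Sigma^2_1$ sentence.

Two questions remain. First, the theories $\Theta_\Pi$ are not strongly minimal, and their CSPs are NP-hard, since every relation on the colours $0$ and $1$ is pp-definable. Do Theorems 5.1 and 5.4 hold for strongly minimal structures with tractable CSPs? Second, is the spectrum of every good theory the class of cardinals at which some system is solvable?
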